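# Rigidity of Gram Spectra Under a Moment Condition on Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the eigenvalues of the Gram matrix of $N$ independent copies of a square integrable random vector in $\mathbb R^n$ or $\ell_2$ with the zeros of its expected characteristic polynomial. Suppose that every quadratic form in the whitened vector has variance at most $L^2$ times its squared Hilbert–Schmidt norm. Then, with high probability, every eigenvalue lies within $O(L^2\log N)$ positions of the corresponding zero. Under the analogous condition on a moment of order $p>2$, the $k$-th eigenvalue agrees with the $k$-th zero up to a relative error of order $N^{-1/2}$ in probability, for each $k\le N/2$. This rate is optimal, and $p=2$ does not suffice for it. Neither result restricts the dimension or the covariance spectrum.

## 1 Introduction

This article concerns the position of the individual eigenvalues of a random Gram matrix. Let $X$ be a random vector in $\mathbb R^n$ or $\ell_2$ with $\mathbb E\|X\|^2<\infty$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Lambda=\mathbb E(X\otimes X)$. Given independent copies $X_1,\dots,X_N$, denote by $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ the eigenvalues of
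$$\hat K=\Big(\tfrac1N\langle X_i,X_j\rangle\Big)_{i,j=1}^N .$$
Their square roots are the semi-axes of the random ellipsoid $\{N^{-1/2}\sum a_iX_i:\sum a_i^2\le1\}$. When $X$ is the feature map of a trace class kernel, the $\lambda_j$ are the eigenvalues of its integral operator.

Following Koltchinskii and Giné [16], Mendelson and Pajor [19] asked how well $\hat\lambda$ approximates $\lambda$. Using Lidskii's inequality, they showed for instance that $\mathbb E\|\hat\lambda-\lambda\|_2\le C(\mathbb E\|X\|^4/N)^{1/2}$. Such estimates say little about small eigenvalues. They also mix the random error with a systematic displacement, which can be as large as $\lambda_k$ itself. Two sharper questions arise.

**Question 1.** *Is there a sequence $(\gamma_k)$, computed from $N$ and $(\lambda_j)$ alone, such that every $\hat\lambda_k$ lies within a few positions of $\gamma_k$, whatever the covariance operator?*

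**Question 2.** *Is $\hat\lambda_k/\gamma_k=1+O(N^{-1/2})$, uniformly over all covariance operators?*

The first statement is the stronger one where the spectrum is dense, and the second where it is sparse.

Earlier answers restrict the spectrum. If $\lambda_k$ is sufficiently separated from the other eigenvalues, relative perturbation theory applies [13, 22]. Without separation there are relative bounds around $\lambda_k$ [3], but these must absorb the displacement.

When $n$ and $N$ are comparable, the displacement is described by the Marchenko–Pastur law, also for dependent coordinates [2, 20]. In that regime, Knowles and Yin [15] locate the eigenvalues to within $N^\varepsilon$ positions. They assume independent coordinates with all moments, a bounded spectrum and a regular limiting density. Local laws for dependent coordinates are studied in [9]. The dimension-free results of [7, 8] describe resolvents and bulk laws. For Dyson Brownian motion, polylogarithmic rigidity is known from an arbitrary initial spectrum [12]. To our knowledge, neither question has been answered for arbitrary $\Lambda$.

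We use the following centering.

**Definition 1.** *Let $e_j(\lambda)$ be the elementary symmetric functions of $(\lambda_j)$, let $\partial$ denote differentiation, and set*
$$J_M(x)=\prod_j(1-\lambda_j\partial)\,x^M=\sum_{j=0}^M(-1)^j\frac{M!}{(M-j)!}\,e_j(\lambda)\,x^{M-j}.$$
*Its zeros are $\mu_1(M)\ge\dots\ge\mu_M(M)\ge0$. We put $\gamma_k=\mu_k(N)/N$.*

By the Cauchy–Binet formula, $J_N(x)=\mathbb E\det(x-N\hat K)$ for every $X$. Up to reversal, $J_N$ is the Jensen polynomial of the Fredholm determinant of $\Lambda$. We recall below why its zeros are real and nonnegative.

The covariance alone does not determine the Gram spectrum (see Section 2.2), so some hypothesis is needed. For $\lambda_j>0$ let $u_j$ be the corresponding orthonormal eigenvectors. Let $Z$ be the whitened vector, with coordinates $\langle X,u_j\rangle/\sqrt{\lambda_j}$.

**Assumption 1.** *There are $p\ge2$ and $L\ge1$ such that, for every symmetric matrix $B$ with finitely many nonzero entries,*
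$$\big\|\langle BZ,Z\rangle-\operatorname{tr}B\big\|_{L_p}\le L\|B\|_{HS}.$$

This holds when the coordinates of $Z$ are independent and centered, with bounded moments of order $2p$ [1, Lemma 2.7]. For $p=2$ it also follows from a Poincaré inequality.

Under Assumption 1 with $p=2$, we answer Question 1 with an error of $O(L^2\log N)$ positions (Theorem 1). For any $p>2$, we answer Question 2 in probability, for each $k\le N/2$ with $\lambda_k>0$ (Theorem 2).

The proofs reveal the sample one vector at a time and follow the zeros of a conditional expectation of a characteristic polynomial. These polynomials form the interlacing families of Marcus, Spielman and Srivastava [18], who used them to find one favorable outcome. We show that a typical outcome stays close to the average. When $m$ vectors remain hidden, revealing one moves a zero by about $m^{-1/2}$ local spacings at most, and the move is centered up to order $m^{-1}$.

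Randomized versions of the barrier method [4] follow the extreme eigenvalues in a related way [6, 21]. Limiting relations between expected characteristic polynomials and random matrices appear in [10, 17]. Our key identity (2.2) is of the same nature as the Christoffel–Darboux identities for matching polynomials [11].

### 1.1 Some Preliminaries

Zeros and eigenvalues are listed in non-increasing order. Let $P$ be a monic polynomial with real zeros $\rho_1,\dots,\rho_n$, and set $\rho_0=\infty$. For $\alpha_l\ge0$ put
$$f_\alpha(s)=\sum_l\frac{\alpha_l}{s-\rho_l}.$$
Then $P(1-f_\alpha)$ is the characteristic polynomial of $\operatorname{diag}(\rho)+\sqrt\alpha\otimes\sqrt\alpha$. By the standard theory of rank one perturbations, its $k$-th zero $r'$ satisfies
$$r'\in[\rho_k,\rho_{k-1}],\qquad \operatorname{sign}(r'-s)=\operatorname{sign}(f_\alpha(s)-1)\quad\text{for }s\in(\rho_k,\rho_{k-1}).\tag{1.1}$$
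Take all $\alpha_l$ equal to $\lambda>0$. We see that $1-\lambda\partial$ keeps the zeros real, moves them to the right monotonically in $\lambda$, and keeps them simple if they were simple.

For a symmetric $n\times n$ matrix $A$, let $\chi_A(s)=\det(s-A)$ and
$$r_{m,k}(A)=\text{the $k$-th zero of }(1-\partial)^m\chi_A .$$

**Lemma 1.** *Let $A$ have eigenvalues $a_j$ and orthonormal eigenvectors $v_j$, and let $m\ge1$. Set*
$$P=(1-\partial)^{m-1}\chi_A,\qquad P_j=(1-\partial)^{m-1}\frac{\chi_A}{s-a_j},\qquad \rho_l=r_{m-1,l}(A).$$
*There is a doubly stochastic matrix $(w_{jl})$ such that $P_j/P=\sum_lw_{jl}/(s-\rho_l)$. Moreover, for $z\in\mathbb R^n$,*
$$(1-\partial)^{m-1}\chi_{A+z\otimes z}=P(1-f_\alpha),\qquad \alpha_l=\sum_jw_{jl}\langle z,v_j\rangle^2.\tag{1.2}$$

**Proof.** Replacing $a_j$ by $a_j+c$ shows that $P-cP_j$ has only real zeros, for every real $c$. Thus $P_j/P$ takes no real value in the upper half-plane. Since it behaves like $1/s$ at infinity, its imaginary part is negative there. Its poles are therefore simple, with positive residues that sum to $1$.

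Divide each residue equally among coinciding $\rho_l$. The identity $\sum_jP_j=P'$ gives the column sums. Finally, $\chi_{A+z\otimes z}=\chi_A-\sum_j\langle z,v_j\rangle^2\chi_A/(s-a_j)$, which gives (1.2). ∎

It follows that $r_{m,k}(A)$ is non-decreasing in $m$, and in $A$ for the semidefinite order. Since $r_{m,k}(A+c\,\mathrm{Id})=r_{m,k}(A)+c$, it is also Lipschitz in $A$.

**A reduction.** In the proofs we assume that $Z\in\mathbb R^n$ and $\Lambda=\operatorname{diag}(\lambda_j)$ with $\lambda_1>\dots>\lambda_n>0$. Indeed, truncating $Z$ and perturbing the $\lambda_j$ preserves Assumption 1. When the truncation and perturbation are removed, $\gamma$ converges and $\hat\lambda$ converges almost surely. The exceptional events in our theorems are given by strict inequalities, so their bounds pass to the limit by Fatou's lemma.

Let $Z_1,\dots,Z_N$ be the whitened sample. For $x>0$ set
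$$A_i(x)=\sum_{l\le i}Z_l\otimes Z_l-x\Lambda^{-1}.$$
The discriminant of $\chi_{A_i(x)}$ is a nonzero polynomial in $x$, because $\Lambda$ has simple spectrum. By Fubini's theorem, almost every $x$ is *regular*, meaning that all the $A_i(x)$ have simple spectrum almost surely. We extend $(\hat\lambda_k)$, $(\gamma_k)$ and $(\mu_k(M))$ by zeros.

**Lemma 2.** *For $x>0$ and $k\le n$, the number $r_{0,k}(A_N(x))$ has the sign of $N\hat\lambda_k-x$, and $r_{M,k}(A_0(x))$ has the sign of $\mu_k(M)-x$.*

**Proof.** The first claim is Sylvester's law of inertia. For the second, note that $x\mapsto r_{M,k}(-x\Lambda^{-1})$ decreases strictly to $-\infty$. Its value at $x=0$ is a zero of $(1-\partial)^Ms^n$. This value is positive for $k\le\min\{n,M\}$ and is $0$ otherwise.

In the former case the function vanishes at a single point $x_k>0$, and $x_1>x_2>\dots$ by simplicity of the zeros. Expanding gives
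$$\big((1-\partial)^M\chi_{A_0(x)}\big)(0)=x^{n-M}J_M(x)/\det\Lambda .$$
Since $J_M$ has ex actly $\min\{n,M\}$ nonzero zeros, $x_k=\mu_k(M)$. ∎

In particular, the positive zeros of $J_M$ are simple. Also $J_M'=MJ_{M-1}$, so $\mu_k(M)$ is non-decreasing in $M$.

## 2 Results

We begin by stating the two main theorems. Set $\gamma_j=\infty$ for $j\le0$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $X$ satisfy Assumption 1 with $p=2$, let $u\ge0$, and let $\Delta$ be an integer with*
$$\Delta\ge CL^2\log(1+N/L^2)+u .$$
*Then, with probability at least $1-e^{-u}$,*
$$\gamma_{k+\Delta}\le\hat\lambda_k\le\gamma_{k-\Delta}\qquad\text{for all }1\le k\le N .$$

**Theorem 2.** *Let $X$ satisfy Assumption 1 with $p>2$. If $k<N$, $\lambda_k>0$ and $0<\varepsilon\le1$, then*
$$Pr\Big(\hat\lambda_k\notin[e^{-\varepsilon}\gamma_k,e^{\varepsilon}\gamma_k]\Big)\le C(p,L)\left(\frac{\sqrt N}{\varepsilon(N-k)}\right)^{\min\{p/2,\;p-2\}} .$$

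Both rest on the analysis of a single step. Fix $A$ with simple spectrum, $m\ge1$ and $k\le n$, and keep the notation of Lemma 1. Put
$$r=r_{m,k}(A)\in(\rho_k,\rho_{k-1}),\qquad y_l=\frac1{r-\rho_l}.$$
Since $r$ is a zero of $P-P'$, we have $\sum y_l=1$. Define
$$T=\sum_ly_l^2,\qquad R_j=\sum_lw_{jl}y_l,\qquad T_j=\sum_lw_{jl}y_l^2,\qquad U_j=\sum_lw_{jl}y_l^3 .$$
Thus $\sum R_j=1$ and $\sum T_j=T$.

The pole nearest to $r$ has to be treated separately. Choose $l_0$ maximizing $|y_l|$, and set
$$y=y_{l_0},\qquad b=\sqrt{T-y^2},\qquad S_j=R_j-w_{jl_0}y,\qquad B_j=T_j-w_{jl_0}y^2 .$$
We write $|R|,|S|,|B|$ for the Euclidean norms of these vectors.

**Lemma 3.** *For every $j$,*
$$mR_j=(r-a_j)T_j,\qquad \frac{\partial r}{\partial a_j}=\frac{T_j}{T},\tag{2.1}$$
$$E_j:=TR_j^2-2R_jU_j+T_j^2=\frac{T_j(T-T_j)}m .\tag{2.2}$$
*Consequently,*
$$|R|\le\sqrt T,\qquad b|R|\le\frac T{\sqrt m},\qquad |y||S|\le\frac T{\sqrt m},\qquad |B|\le2b\sqrt{\frac Tm}.\tag{2.3}$$

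**Proof.** Let $F=P-P'$ and $F_j=P_j-P_j'$. Commuting $(1-\partial)^m$ with multiplication by $s-a_j$ gives
$$F=(s-a_j)F_j-mP_j .\tag{2.4}$$
At $s=r$, after division by $P(r)$, the partial fraction expansions of Lemma 1 give the values
$$F=0,\quad F'=T,\quad P_j=R_j,\quad P_j'=R_j-T_j,\quad F_j=T_j,\quad F_j'=T_j+TR_j-2U_j .$$
Now (2.1) follows from (2.4) and from $\partial F/\partial a_j=-F_j$. Differentiating (2.4) and using (2.1), we get
$$T=(m+1)T_j+(r-a_j)(TR_j-2U_j).$$
Multiplying by $T_j$ yields (2.2). In particular, $\sum_jE_j\le T^2/m$.

The first estimate in (2.3) holds because $R_j^2\le T_j$. Since $|U_j|\le|y|T_j$, we have $E_j\ge b^2R_j^2$, which gives the second. Next,
$$E_j=\sum_ly_l^2(R_j-w_{jl}y_l)^2+\Big(T_j^2-\sum_lw_{jl}^2y_l^4\Big),$$
and the last bracket is nonnegative. The term $l=l_0$ gives the third estimate.

Finally, use $w_{jl}^2y_l^2\le2(R_j-w_{jl}y_l)^2+2R_j^2$ for $l\ne l_0$. This gives
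$$B_jT_j\le T_j^2-w_{jl_0}^2y^4\le2E_j+2b^2R_j^2\le4E_j\le\frac{4TT_j}m .$$
Hence $0\le B_j\le4T/m$. Since $\sum B_j=b^2$, the fourth estimate follows. ∎

For $c,z\in\mathbb R^n$ write
$$[c]=\sum_jc_j\big(\langle z,v_j\rangle^2-1\big).$$
Let $Q=Q(z)$ be the least number $Q\ge1$ such that $|[c]|\le Q|c|$ for $c=R,S,B$. Put
$$\theta=Q/\sqrt m,\qquad \xi=[R]/T,\qquad \delta=r_{m-1,k}(A+z\otimes z)-r .$$
When $z=Z$, we have $\mathbb E\xi=0$, and Assumption 1 gives $\|Q\|_{L_p}\le4L$.

**Lemma 4.**

1. *We have $|\xi|\le Q/\sqrt T$. Also $|\xi|\le2\theta\,|r-r_{m,k'}(A)|$ for every $k'\ne k$.*
2. *If $\theta\le1/40$, then $|\delta-\xi|\le40\theta|\xi|$.*
3. *If $\theta\le1/40$ and $y\xi\ge-1/4$, then*
$$\frac d{d\tau}\,r_{m-1,k}(A+\tau z\otimes z)\Big|_{\tau=1}\ge\frac1{12QT}.$$

**Proof.** By (2.3), $|\xi|\le Q/\sqrt T$ and $b|\xi|\le\theta$. Take $\alpha$ as in (1.2). For $b|t|\le1/2$ let
$$\Phi(t)=(1+ty)\big(1-f_\alpha(r+t)\big),$$
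extended continuously to $t=-1/y$. In this range, $r+t$ is a zero of the polynomial (1.2) exactly when $\Phi(t)=0$.

We have $f_\alpha(r)=1+T\xi$ and
$$\sum_l\alpha_ly_l^2=T+[B]-y[S]+yT\xi .\tag{2.5}$$
Using $y_l/(1+ty_l)=y_l-ty_l^2/(1+ty_l)$, we obtain
$$\Phi(t)=t\big(T+[B]-y[S]+t\,\Xi(t)\big)-T\xi,\qquad \Xi(t)=\sum_{l\ne l_0}\alpha_ly_l^2\,\frac{y-y_l}{1+ty_l}.\tag{2.6}$$
Here $|\Xi(t)|\le4|y|(b^2+[B])$.

First choose $z$ with all $\langle z,v_j\rangle^2=1$. The polynomial (1.2) is then $P-P'$, the brackets $[\,\cdot\,]$ vanish, and $|\Xi|\le4|y|b^2\le2bT$. So $t=0$ is the only zero of $\Phi$ with $b|t|<1/2$. Thus $b|r-r_{m,k'}(A)|\ge1/2$ for $k'\neq k$, which proves part 1.

Now let $z$ be arbitrary with $\theta\le1/40$. By (2.3),
$$|[B]-y[S]|\le3\theta T,\qquad b^2+[B]\le2b\sqrt T,$$
and therefore $|\Xi|\le8bT$. For $|t|\le2|\xi|$, formula (2.6) becomes
$$\Phi(t)/T=t(1+\vartheta(t))-\xi,\qquad|\vartheta(t)|\le19\theta<1/2 .$$
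By (1.1), $\delta$ has the sign of $\xi$. We claim that $|\delta|\le2|\xi|$. This is clear if $r+2\xi\notin(\rho_k,\rho_{k-1})$. Otherwise $1+2\xi y>0$ and $\Phi(2\xi)$ has the sign of $\xi$, so the claim follows from (1.1). Hence $\Phi(\delta)=0$, that is, $\delta=\xi/(1+\vartheta(\delta))$. This proves part 2.

In part 3 we have $1+\delta y_l\ge1/2$ for every $l$. Differentiating $\tau f_\alpha(s)=1$ shows that the derivative equals $1/|f_\alpha'(r+\delta)|$. By (2.5),
$$|f_\alpha'(r+\delta)|\le4\sum_l\alpha_ly_l^2\le4T(1+3\theta+Q)\le12QT .\qquad∎$$

**Proof of Theorem 1.** We smooth the number of positive zeros at the scale of their own spacing. Fix a smooth non-decreasing function $\omega$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $r_1>\dots>r_n$ set
$$s_k=\frac{r_k}{r_{k-1}-r_k}+\frac{r_k}{r_k-r_{k+1}},\qquad\Psi=\sum_{k=1}^n\omega(s_k),$$
where fractions involving $r_0$ or $r_{n+1}$ are omitted. Let $\nu$ be the number of positive $r_k$. Then $\omega(s_k)=1$ for $k\le\nu-1$ and $\omega(s_k)=0$ for $k\ge\nu+2$. Hence $|\Psi-\nu|\le1$.

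Consider one step, from $r_k=r_{m,k}(A)$ to $r_k'=r_{m-1,k}(A+Z\otimes Z)$, both matrices having simple spectrum. Primes denote quantities after the step. Both $r_k$ and $r_k'$ lie in $[\rho_k,\rho_{k-1}]$. Therefore $|\nu'-\nu|\le1$ and $|\Psi'-\Psi|\le3$.

Only the terms with $\nu-1\le k\le\nu+2$ can change, and they involve at most six zeros. Apply Lemma 4 to each of these zeros. Denote the linear terms by $\xi_k$, and let $\theta$ be the largest of the corresponding values of $\theta$. Then $\mathbb E\theta^2\le CL^2/m$.

Let $g$ be a gap adjacent to $r_k$. At each endpoint of this gap, the linear term is at most $2\theta g$ in absolute value. If $\theta$ is below a small absolute constant, the actual move differs from the linear term by $O(\theta^2g)$. For example, with $g=r_k-r_{k+1}$,
$$\frac{r_k'}{r_k'-r_{k+1}'}=\frac{r_k}g+\frac{\xi_k}g-\frac{r_k}g\cdot\frac{\xi_k-\xi_{k+1}}g+O\Big(\theta^2\Big(1+\frac{|r_k|}g\Big)\Big).$$
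The two fractions defining $s_k$ have the same sign. Therefore
$$s_k'=s_k+\eta_k+O\big(\theta^2(1+|s_k|)\big),$$
where $\eta_k$ is a linear combination of $\xi_{k-1},\xi_k,\xi_{k+1}$ with coefficients depending only on $A$ and $m$. The bound $|\eta_k|\le C\theta(1+|s_k|)$ holds for every value of $\theta$.

If $|s_k|\ge2$ and $\theta$ is small, then $\omega(s_k')=\omega(s_k)$. If $|s_k|<2$, Taylor's formula applies. Thus the centered variable $\eta=\sum_k\omega'(s_k)\eta_k$ satisfies
$$|\eta|\le C\theta,\qquad|\Psi'-\Psi-\eta|\le C\theta^2 .$$
The second inequality also holds when $\theta$ is not small, because $|\Psi'-\Psi|\le3$. It follows that $|\mathbb E(\Psi'-\Psi)|\le CL^2/m$ and $|\Psi'-\Psi|\le\min\{3,C\theta\}$. Hence
$$\mathbb E\,e^{\pm(\Psi'-\Psi)}\le\exp\big(C\min\{1,L^2/m\}\big).\tag{2.7}$$

Fix a regular $x$. Apply (2.7) conditionally, with $A=A_{i-1}(x)$ and $m=N-i+1$, for $i=1,\dots,N$. By Lemma 2, the initial and final numbers of positive zeros are
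$$\nu(x)=\#\{k:N\gamma_k>x\},\qquad\hat\nu(x)=\#\{k:N\hat\lambda_k>x\}.$$
Since $\sum_{m\le N}\min\{1,L^2/m\}\le2L^2\log(1+N/L^2)$, we obtain
$$Pr\big(|\hat\nu(x)-\nu(x)|>\Delta\big)\le\exp\big(CL^2\log(1+N/L^2)-\Delta\big).$$

If $\hat\lambda_k>\gamma_{k-\Delta}$, then $\hat\nu(x)-\nu(x)>\Delta$ for all $x$ slightly larger than $N\gamma_{k-\Delta}$. Letting $x$ decrease to that point through regular values bounds the probability of this event by the same quantity. The event $\hat\lambda_k<\gamma_{k+\Delta}$ is treated symmetrically. A union bound over these $2N$ events completes the proof, because $\log(1+N)\le L^2\log(1+N/L^2)$. ∎

Here are two concrete cases.

**Corollary 1.** *The inequalities of Theorem 1 hold with probability at least $1-1/N$ in each of the following situations.*

1. *The coordinates of $Z$ are independent and centered, with fourth moments at most $\kappa$, and $\Delta\ge C\kappa\log(2N)$.*
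2. *$X$ is a centered log-concave vector in $\mathbb R^n$, $n\ge2$, and $\Delta\ge C\log n\,\log(2N)$.*

**Proof.** In the first case, expanding the variance gives Assumption 1 with $p=2$ and $L^2=2\kappa$. In the second, $Z$ has Poincaré constant at most $C\log n$ by Klartag's theorem [14]. Hence $\operatorname{Var}\langle BZ,Z\rangle\le4C\log n\,\|B\|_{HS}^2$. ∎

### 2.1 Relative Approximation of the Principal Lengths

We turn to Theorem 2. Its proof needs two deterministic estimates, which show that the zeros react mildly to changes in the parameters.

**Lemma 5.** *Let $k\le\min\{n,M\}$. For every $\beta>0$,*
$$\sum_j\frac{\lambda_j\beta}{1+\lambda_j\beta}\le k+\beta\mu_k(k)\le k+\beta\mu_k(M).\tag{2.8}$$
*If $M\ge k+3$, then*
$$0\le\log\frac{\mu_k(M)}{\mu_k(M-1)}\le\frac4{M-k-2}.\tag{2.9}$$

**Proof.** Let $J^{(j)}$ be the polynomial $J_M$ with the factor $1-\lambda_j\partial$ omitted. Put $g=J_M'/J_M$ and $\psi_j=(J^{(j)})'/J_M$. If $g_j$ is the logarithmic derivative of $J^{(j)}$, then $\psi_j=g_j/(1-\lambda_jg_j)$. Hence $\psi_j'\le0$.

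Euler's identity for the homogeneous polynomial $J_M$ in $(x,\lambda)$, and the derivative of the relation $J_M=(1-\lambda_j\partial)J^{(j)}$, give
$$xg=M+\sum_j\lambda_j\psi_j,\qquad(1-\lambda_jg)\psi_j=g+\lambda_j\psi_j'.\tag{2.10}$$
At a point where $g(x)=-\beta<0$, these imply
$$M+x\beta-\sum_j\frac{\lambda_j\beta}{1+\lambda_j\beta}=\sum_j\frac{\lambda_j^2|\psi_j'|}{1+\lambda_j\beta}.\tag{2.11}$$
The right side is nonnegative. When $M=k$, the function $g$ takes every negative value on $(-\infty,\mu_k(k))$. This proves (2.8).

Differentiating the first identity in (2.10) shows that the right side of (2.11) is at most
$$\beta^{-1}\sum_j\lambda_j|\psi_j'|=1+x|g'(x)|/\beta .$$
Combining this with (2.8), we get
$$x|g'(x)|\ge(M-k-1)|g(x)|\qquad\text{whenever }x\ge\mu_k(k)\text{ and }g(x)<0 .$$

Write $\mu_l=\mu_l(M)$ and $\mu_-=\mu_k(M-1)$. Then $\mu_-\in(\mu_{k+1},\mu_k)$ and $g(\mu_-)=0$. For $x\in(\mu_-,\mu_k)$,
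$$-g(x)=\sum_l\frac{x-\mu_-}{(x-\mu_l)(\mu_--\mu_l)}\ge\frac{(x-\mu_-)(\mu_k-x)}{\mu_k-\mu_-}\,|g'(x)| .$$
Taking $x=\sqrt{\mu_-\mu_k}$ gives
$$M-k-1\le\frac{\sqrt{\mu_k}+\sqrt{\mu_-}}{\sqrt{\mu_k}-\sqrt{\mu_-}} .$$
Thus $\sqrt{\mu_k/\mu_-}\le1+2/(M-k-2)$, and (2.9) follows. ∎

**Lemma 6.** *Let $k\le n$ and $k<M$. Set*
$$\sigma(v)=r_{M,k}(A_0(e^v)),\qquad v_0=\log\mu_k(M),\qquad D_*=\frac{(M-k)^2}{81M}.$$
*For $0\le\tau\le1$ we have $\sigma(v_0-\tau)\ge\tau D_*/2$ and $\sigma(v_0+\tau)\le-\tau D_*/2$.*

**Proof.** Use the notation of Lemma 3 with $m=M$ and $A=A_0(e^v)$. Put $w_j=T_j/T$ and $h_j=\sigma+e^v/\lambda_j$. By (2.1),
$$D:=\sigma-\sigma'=\sum_jw_jh_j=M/T>0 .$$
We first show that
$$D\ge-\sigma\quad\Longrightarrow\quad D\ge D_*.\tag{2.12}$$

Let $\varrho=\sqrt{D/M}$ and $h=M/\sqrt T=M\varrho$. From (2.1), (2.2) and $|U_j|\le\sqrt T\,T_j$, we get
$$w_j\big(1-2|h_j|/h\big)\le1/M .$$
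Put $\tilde h_j=\max\{\sigma,0\}+e^v/\lambda_j$ and $t_j=\tilde h_j/h>0$. Since $D\ge-\sigma$, we have $|h_j|/h\le t_j+\varrho$ and $\sum w_jt_j\le2\varrho$. The inequality $(1-2\varrho-3t)(1+t)\le1-2\varrho-2t$, valid for $t\ge0$, now gives
$$w_j(1-2\varrho-3t_j)\le\frac1{M(1+t_j)} .$$

Next, $r_{M,k}(-\operatorname{diag}\tilde h)=\min\{\sigma,0\}\le0$. By Lemma 2, the zero $\mu_k(M)$ associated with the sequence $(1/\tilde h_j)$ is at most $1$. Applying (2.8) to that sequence, with $\beta=h$, gives $\sum_j(1+t_j)^{-1}\le k+h$. Summing the last display over $j$, we obtain $1-8\varrho\le k/M+\varrho$. This is (2.12).

For $v\le v_0$ we have $\sigma\ge0$, so $\sigma-\sigma'\ge D_*$. Integration gives $\sigma(v_0-\tau)\ge D_*(1-e^{-\tau})\ge\tau D_*/2$.

To the right of $v_0$, as long as $\sigma>-D_*$, (2.12) excludes $D$ from the nonempty interval $[-\sigma,D_*)$. By continuity, $D$ remains at least $D_*$. Hence $\sigma'\le-D_*$ until $\sigma$ reaches $-D_*$, and $\sigma$ continues to decrease afterwards. ∎

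From here on, $p>2$, and the constants $c,C$ depend only on $p$ and $L$.

The steps in Lemma 4 have size $T^{-1/2}$, and we have no useful pointwise bound on this quantity along the sample. We obtain an averaged bound by integrating over $\log x$ and using exchangeability.

**Lemma 7.** *Let $k\le n$, $N'\le N$ and $M=N'+m_0$ with $m_0\ge1$. Put*
$$\sigma_i(v)=r_{M-i,k}(A_i(e^v)),\qquad0\le i\le N'.$$
*Let $I$ be an interval of length $|I|\le1$, and write $\operatorname{av}$ for the average over $v\in I$. Let $H>0$ satisfy $a:=1/(H|I|)\le1$, and set $\phi(s)=\arctan(s/H)$. Then*
$$Pr\Big(\big|\operatorname{av}\big(\phi(\sigma_{N'})-\phi(\sigma_0)\big)\big|\ge\pi/4\Big)\le C\big(a^{p/4}+m_0^{1-p/2}\big).$$

**Proof.** We may assume that $m_0$ exceeds a large constant, and we consider only regular values of $e^v$. Step $i$ is described by Lemma 4, with $A=A_{i-1}(e^v)$, $z=Z_i$ and $m=m_i=M-i+1$. Denote its quantities by $T^{(i)},Q_i,\xi_i$, and set
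$$\Theta_i=\min\Big\{1,\frac1{T^{(i)}(H^2+\sigma_{i-1}^2)}\Big\},\qquad V_i=\operatorname{av}\Theta_i .$$

*The size of the steps.* Let $W_i$ be the gradient of $r_{M-i,k}$ at $A_i(e^v)$. It is positive semidefinite. By (2.1), $\sigma_i-\operatorname{tr}(W_iA_i)=(M-i)/T^{(i+1)}$, that is,
$$\frac{M-i}{T^{(i+1)}}+\sum_{l\le i}\langle W_iZ_l,Z_l\rangle=\sigma_i-\partial_v\sigma_i .\tag{2.13}$$
Here $T^{(i+1)}$ depends only on $A_i$, so it is also defined for $i=N'$. The function $\sigma_i$ is locally Lipschitz and decreasing in $v$. Therefore
$$\operatorname{av}\frac{\sigma_i-\partial_v\sigma_i}{H^2+\sigma_i^2}\le\frac1{2H}+\frac\pi{H|I|}\le4a .$$
All the terms on the left of (2.13) are nonnegative, and $W_i$ and $\sigma_i$ are symmetric functions of $Z_1,\dots,Z_i$. Hence
$$V_i\le\frac{4a}{m_i}\ \text{ almost surely},\qquad\mathbb E\operatorname{av}\frac{\langle W_iZ_i,Z_i\rangle}{H^2+\sigma_i^2}\le\frac{4a}i.\tag{2.14}$$

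Condition on $Z_1,\dots,Z_{i-1}$. The variable $y\xi_i$ is centered, with variance at most $L^2$. By Cantelli's inequality, $y\xi_i\ge-1/4$ with probability at least $1/(1+16L^2)$. So, with probability at least $c$, this holds together with $Q_i\le C\le\sqrt{m_i}/40$. On that event Lemma 4 gives $|\sigma_i-\sigma_{i-1}|\le2Q_i/\sqrt{T^{(i)}}$ and
$$\frac{\langle W_iZ_i,Z_i\rangle}{H^2+\sigma_i^2}\ge\frac{\Theta_i}{120\,Q_i^3}.$$
Thus (2.14) implies $\mathbb EV_i\le Ca/\max\{i,m_i\}\le Ca/M$.

Put $q=p/2$. Interpolating with the almost sure bound gives $\|V_i\|_{L_q}\le CaM^{-1/q}m_i^{1/q-1}$. Consequently,
$$\sum_i\|V_i\|_{L_q}\le Ca,\qquad\sum_im_i^{-1/2}\|V_i\|_{L_q}^{1/2}\le C\sqrt a .\tag{2.15}$$

*Summing the steps.* Since $\phi(s)$ is the argument of $H+\mathrm is$, we have, for all $s$ and $\delta$,
$$\phi'(s)\le(H^2+s^2)^{-1/2},\qquad|\phi(s+\delta)-\phi(s)-\phi'(s)\delta|\le\frac{C\delta^2}{H^2+s^2}.$$
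Let $\zeta_i=\mathbf 1_{\{\Theta_i<1\}}\phi'(\sigma_{i-1})\xi_i$. These are martingale differences, and $|\zeta_i|\le Q_i\sqrt{\Theta_i}$. Moreover,
$$|\phi(\sigma_i)-\phi(\sigma_{i-1})-\zeta_i|\le CQ_i^2\Big(\sqrt{\Theta_i/m_i}+\Theta_i\Big)+\pi\mathbf 1_{\{Q_i>\sqrt{m_i}/40\}}.\tag{2.16}$$
When $\Theta_i<1$ and $Q_i\le\sqrt{m_i}/40$, this follows from Lemma 4. In the other cases it follows from $|\phi|\le\pi/2$.

By Minkowski's inequality, applied conditionally, $\|\operatorname{av}\zeta_i\|_{L_p}\le C\|V_i\|_{L_q}^{1/2}$. Burkholder's inequality and (2.15) then give $\|\sum_i\operatorname{av}\zeta_i\|_{L_p}\le C\sqrt a$.

Now average (2.16) over $v$ and sum over $i$. By the conditional Minkowski inequality and (2.15), the first term on the right contributes at most $C\sqrt a$ in $L_q$. The second has expectation at most $C\sum_{m>m_0}m^{-p/2}\le Cm_0^{1-p/2}$. Markov's inequality, applied to these three contributions, completes the proof. ∎

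Lemma 7 leaves $m_0$ deterministic steps at the end. The next lemma dominates them by a comparable number of random ones.

**Lemma 8.** *There is $c_1=c_1(L)\in(0,1)$ such that, for every symmetric $A$, every $k\le n$ and all integers $\ell\geq 1$ and $0\le m\le c_1\ell/2$,*
$$Pr\Big(r_{0,k}\Big(A+\sum_{i\le2\ell}Z_i\otimes Z_i\Big)<r_{m,k}(A)\Big)\le e^{-c_1\ell/8}.$$

**Proof.** It suffices to show that, for every $A$ and every $m\ge1$,
$$Pr\big(r_{m-1,k}(A+Z_1\otimes Z_1+Z_2\otimes Z_2)\ge r_{m,k}(A)\big)\ge c_1.\tag{2.17}$$
Indeed, add the vectors in pairs, and lower $m$ by one after each success until it reaches zero. The zero being followed never decreases, and Chernoff's bound for the binomial distribution applies.

If $\rho_k=\rho_{k-1}$, the event in (2.17) is certain. Otherwise $r_{m,k}(A)\in(\rho_k,\rho_{k-1})$. The $R_j$ are then defined as before, and $\mathbf R=\sum R_jv_j\otimes v_j$ has trace $1$.

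The vectors $Y_\pm=(Z_1\pm Z_2)/\sqrt2$ satisfy $Y_\pm\otimes Y_\pm\le Z_1\otimes Z_1+Z_2\otimes Z_2$. By (1.1) and (1.2), success therefore occurs whenever
$$\zeta:=\max_\pm\langle\mathbf RY_\pm,Y_\pm\rangle-1=\tfrac12\sum_{i=1}^2\big(\langle\mathbf RZ_i,Z_i\rangle-1\big)+|\langle\mathbf RZ_1,Z_2\rangle|$$
is nonnegative.

The second moment of $\langle\mathbf RZ_1,Z_2\rangle$ is $|R|^2$. Applying Assumption 1 twice bounds its fourth moment by $(1+L^2)^2|R|^4$. By Hölder's inequality, $\mathbb E\zeta\ge|R|/(1+L^2)$. Also $\|\zeta\|_{L_2}\le(1+L)|R|$. Now (2.17) follows from $Pr(\zeta>0)\ge(\mathbb E\zeta)^2/\mathbb E\zeta^2$. ∎

**Proof of Theorem 2.** Put $d=N-k$ and $t=\varepsilon d/\sqrt N$. We may assume that $t$ exceeds a large constant. Let $\ell=\lfloor\varepsilon d/50\rfloor$. Since $t\le\sqrt N$, we have $\ell\ge ct^2$.

For $|M-N|\le2\ell$, summing (2.9) gives
$$\big|\log\mu_k(M)-\log\mu_k(N)\big|\le16\ell/d\le\varepsilon/3 .\tag{2.18}$$
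For such $M$, take $v_0$ and $D_*$ from Lemma 6. We shall apply Lemma 7 with $H=\varepsilon D_*/6$ and $|I|=\varepsilon/3$, so that $a\le C/t^2$.

*Upper tail.* Take $N'=N$, $m_0=\ell$ and $I=[v_0+\varepsilon/3,\,v_0+2\varepsilon/3]$. By Lemma 6, $\sigma_0\le-H$ on $I$.

Suppose that $\hat\lambda_k>e^\varepsilon\gamma_k$. By (2.18), $N\hat\lambda_k>e^v$ for all $v\in I$. Lemma 2 then gives
$$\sigma_N(v)\ge r_{0,k}(A_N(e^v))>0 .$$
Thus $\phi(\sigma_N)-\phi(\sigma_0)\ge\pi/4$ throughout $I$. By Lemma 7, this has probability at most $C(t^{-p/2}+t^{2-p})$.

*Lower tail.* Take $N'=N-2\ell$, $m_0=\lfloor c_1\ell/2\rfloor$ and $I=[v_1,\,v_0-\varepsilon/3]$, where $v_1=v_0-2\varepsilon/3$. By Lemma 6, $\sigma_0\ge H$ on $I$.

Apply Lemma 8 conditionally on the first $N'$ vectors. Outside an event of probability $e^{-ct^2}$,
$$\sigma_{N'}(v_1)\le r_{0,k}(A_N(e^{v_1})).$$
If also $\hat\lambda_k<e^{-\varepsilon}\gamma_k$, then $N\hat\lambda_k<e^{v_1}$ by (2.18), so the right side is negative. By monotonicity, $\sigma_{N'}<0$ on $I$. Hence $\phi(\sigma_{N'})-\phi(\sigma_0)\le-\pi/4$ throughout $I$, and Lemma 7 gives the same bound as before. ∎

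Estimates on the zeros of $J_N$ now transfer to the Gram matrix. As an illustration, we obtain bounds of Bai–Yin type for individual eigenvalues.

**Corollary 2.** *Under the hypotheses of Theorem 2, let $\tau_k=\frac1N\sum_{j\ge k}\lambda_j$. Outside the exceptional event of that theorem,*
$$e^{-\varepsilon}\lambda_k\Big(1-\sqrt{k/N}\Big)^2\le\hat\lambda_k\le e^{\varepsilon}\Big(\sqrt{\lambda_k}+\sqrt{\tau_k}\Big)^2 .$$

**Proof.** It suffices to bound $\mu_k(N)$. The relations (2.8) and (2.10) do not require distinct eigenvalues.

By monotonicity in the $\lambda_j$, the ratio $\mu_k(N)/\lambda_k$ is at least the $k$-th zero of
$$(1-\partial)^kx^N=x^{N-k}(1-\partial)^Nx^k .$$
By (2.8), this zero is at least $\sup_{\beta>0}\big(N/(1+\beta)-k/\beta\big)=(\sqrt N-\sqrt k)^2$.

By interlacing, $\mu_k(N)$ is at most the largest zero of $\prod_{j\ge k}(1-\lambda_j\partial)x^N$. To the right of that zero, the logarithmic derivative $g$ takes every positive value. At a point $x$ where $0<g<1/\lambda_k$, (2.10) gives
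$$x\le\frac Ng+\frac{N\tau_k}{1-\lambda_kg}.$$
Minimizing over $g$ gives $N(\sqrt{\lambda_k}+\sqrt{\tau_k})^2$. ∎

### 2.2 Some Remarks

No deterministic centering improves the rate $N^{-1/2}$ in Theorem 2, for any $k\le N/2$. Let $X$ be Gaussian in $\mathbb R^k$ with $\lambda_j=\delta^j$. As $\delta\to0$, the variable $N\hat\lambda_k/\lambda_k$ converges to the reciprocal of the last diagonal entry of $(\sum Z_i\otimes Z_i)^{-1}$. This limit has the $\chi^2_{N-k+1}$ distribution, whose relative fluctuations are of order $N^{-1/2}$.

Theorem 2 needs $p>2$. Take $n=N>10$ and $X=\varrho Y$, where $Y$ is uniform on $\{-1,1\}^N$. Let $\varrho^2$ be independent of $Y$, equal to $10$ with probability $1/N$ and to $(N-10)/(N-1)$ otherwise. Then $\Lambda=\mathrm{Id}$ and $\operatorname{Var}\varrho^2=81/(N-1)$, so Assumption 1 holds with $p=2$ and an absolute $L$. The proof of Corollary 2 gives $\gamma_1\le4$, whereas $\hat\lambda_1\ge10$ with probability at least $1-1/e$.

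This vector is subgaussian and satisfies $\|X\|\le\sqrt{10n}$. Hypotheses on the linear forms and on the norm, such as those in [19], therefore cannot replace Assumption 1 in Theorem 2. On the other hand, Assumption 1 is a real restriction on a kernel. It fails, for example, for the full trigonometric system.

The order $\log N$ in Theorem 1 matches the optimal rigidity known for Wigner matrices [5]. We have not proved a matching lower bound for Gram matrices. We also do not claim that the dependence on $N-k$ in Theorem 2 is optimal when $k/N\to1$. For $N-k=O(\sqrt N)$, only Theorem 1 gives information.

## References

1. Z.D. Bai, J.W. Silverstein, No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices, Ann. Probab. 26, 1998.
2. Z.D. Bai, W. Zhou, Large sample covariance matrices without independence structures in columns, Statist. Sinica 18, 2008.
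3. D. Barzilai, O. Shamir, Simple relative deviation bounds for covariance and Gram matrices, preprint, 2024.
4. J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41, 2012.
5. P. Bourgade, P. Lopatto, O. Zeitouni, Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices, Geom. Funct. Anal. 35, 2025.
6. D. Chafaï, K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, Probab. Theory Related Fields 170, 2018.
7. C. Cheng, Dimension-free spectral laws and the risk of spectral filters, arXiv:2611.21254, 2026.
8. C. Cheng, A. Montanari, Dimension free ridge regression, Ann. Statist. 52, 2024.
9. Z. Fan, R. Ma, E. Paquette, Z. Wang, Anisotropic local law for non-separable sample covariance matrices, preprint, 2026.
10. V. Gorin, A.W. Marcus, Crystallization of random matrix orbits, Int. Math. Res. Not., 2020.
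11. O.J. Heilmann, E.H. Lieb, Theory of monomer-dimer systems, Comm. Math. Phys. 25, 1972.
12. J. Huang, B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, Probab. Theory Related Fields 175, 2019.
13. M. Jirak, M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, Adv. Math. 412, 2023.
14. B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica, 2023.
15. A. Knowles, J. Yin, Anisotropic local laws for random matrices, Probab. Theory Related Fields 169, 2017.
16. V. Koltchinskii, E. Giné, Random matrix approximation of spectra of integral operators, Bernoulli 6, 2000.
17. A.W. Marcus, Polynomial convolutions and (finite) free probability, arXiv:2108.07054, 2021.
18. A.W. Marcus, D.A. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math. 182, 2015.
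19. S. Mendelson, A. Pajor, Ellipsoid approximation using random vectors, Proceedings of COLT 2005, LNAI 3559, 429–443, 2005.
20. A. Pajor, L. Pastur, On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution, Studia Math. 195, 2009.
21. N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, Ann. Probab. 41, 2013.
22. B. Stankewitz, M. Wahl, Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning, arXiv:2606.16373, 2026.
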